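# Adjusted p-values for online multiple testing with super-uniformity reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-uniformity reward of Döhler, Meah and Roquain passes the part of a critical value that a discrete test cannot use on to later tests. We ask whether rewarded procedures can be reported through adjusted p-values, which requires that raising the level $\alpha$ never removes a discovery. The existing procedures fail this requirement, and the standard offline repair can raise their family-wise error rate (FWER) to one.

We determine what the requirement costs in unspent wealth. Let $g$ be the largest step of the null distributions that is used. Every rewarded procedure for the FWER or the marginal false discovery rate (mFDR) extends to $k$ nested levels at a cost of at most $g\lceil\log_2k\rceil$, however long the stream, and this order is optimal. If every level must also keep the discoveries of the unrewarded procedure, the optimal cost is $g(k-1)$. On an interval of levels, the entire reward can then be lost. For online Bonferroni, lowering the level by $O(g\log^2(1/g))$ removes this obstruction. The proof constructs a deterministic online replacement for randomized p-values.

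## 1 Introduction

### 1.1 Background

An online multiple testing procedure decides on each hypothesis of a stream before seeing the next one. Standard examples are online Bonferroni (OB) and its adaptive version (AOB) for the FWER (Foster and Stine, 2008; Tian and Ramdas, 2021). For the mFDR, they are LORD (Javanmard and Montanari, 2018; Ramdas et al., 2017) and ALORD, a version of SAFFRON (Ramdas et al., 2018).

A discrete test usually cannot attain the critical value assigned to it. Döhler, Meah and Roquain (2024), hereafter DMR, call the shortfall the *super-uniformity reward* (SUR) and add it to later critical values. Their procedures $\rho$OB, $\rho$AOB, $\rho$LORD and $\rho$ALORD keep the error guarantee and all the discoveries of the corresponding base procedure.

These results concern one fixed level $\alpha$. A public database of test results, however, has readers who work at different levels. The usual way to serve them is to publish adjusted p-values. This is possible exactly when the rejection sets grow with $\alpha$, a property called *$\alpha$-consistency*. The four base procedures have it. We ask how much of the reward can be collected without losing it.

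### 1.2 Existing literature on discrete tests

The offline procedure of Tarone (1990) is not $\alpha$-consistent. Hommel and Krummenauer (1998) repaired it by rejecting whatever it rejects at some level below $\alpha$; see also Roth (1999). The adjusted p-values of Westfall and Wolfinger (1997) are consistent by construction, but they need all the null distributions in advance.

Randomized p-values (Tocher, 1950) are consistent and can be used online, but the decisions then depend on auxiliary coins. Mid-p-values (Lancaster, 1961) avoid the coins and give up exact validity. Habiger and Rudra (2026) give a recent treatment of such constructions. Recent online procedures recover other kinds of slack (Kuang, Gang and Xia, 2026; Xu, Fischer and Ramdas, 2026). To our knowledge, consistency of the super-uniformity reward has not been studied.

### 1.3 Contributions of the paper

Let $\bar\alpha$ be the largest level of interest. Our results are summarized in Table 1.

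- The SUR procedures are not consistent, and the Hommel–Krummenauer repair can destroy error control (Section 3.1).
- A simple rule leaves any SUR procedure unchanged at $\bar\alpha$ and adds valid, nested procedures at lower levels (Theorem 3.1). Its guarantee holds for all supports and all data.
- The cost of this rule is optimal, both with and without the requirement of dominating the base procedure (Theorem 3.2).
- Any stream of discrete p-values can be shrunk, online and without coins, so that the pooled null distribution is uniform up to a squared logarithm (Theorem 4.1). This gives adjusted p-values that nearly dominate OB at every level.

| Requirement | Cost attained | Worst-case lower bound |
|---|---|---|
| Consistent on $k$ levels | $g\lceil\log_2k\rceil$ | $g(c\log k-1)$ |
| Consistent and dominating on $\alpha_1<\dots<\alpha_k$ | $g(k-1)$ | $g(k-1)\alpha_1/\alpha_k$ |
| Consistent and dominating OB on an interval | no nontrivial bound | all the wealth |
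| Consistent on $(0,\bar\alpha]$, dominating OB at $\alpha-\eta$ | $2\eta=O(g\log^2(\bar\alpha/g))$ | order $g\log(\bar\alpha/g)$ |

*Table 1. Cost of consistency in unspent wealth. Here $c>0$ is an absolute constant.*

### 1.4 Relation to online rounding and discrepancy

The closest mathematical work concerns allocating indivisible units online. Adler et al. (2003) obtain a logarithmic deviation when a unit may go to any recipient. Cembrano et al. (2025) show that the deviation becomes linear in the number of recipients when only those with a positive current share are eligible. Jiang, Kulkarni and Singla (2019) show that coloring $n$ adversarial points online forces an interval discrepancy of order $\sqrt n$. Our Lemma A.1 shows that a polylogarithmic bound on all prefix sums holds under the eligibility restriction, provided that each share is uniform on an interval.

We borrow several tools. Our logarithmic lower bound is an application of Schmidt (1972). Balancing along a binary tree is a classical device; see Dwivedi et al. (2019) for online thinning and Russo and Wei (2026) for prefix sums. The hyperbolic cosine potential goes back to Spencer (1977), and we apply it to a Whitney decomposition of each interval.

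## 2 Preliminaries

### 2.1 Setting, procedures and assumptions

The p-value $p_t$ of hypothesis $H_t$ takes values in $S_t\setminus\{0\}$, where $S_t\subset[0,1]$ is finite and contains $0$ and $1$. The supports are fixed, but $S_t$ is revealed only at time $t$, just before $p_t$. If $H_t$ is true, then $\mathbf P(p_t\le u)\le u$ for all $u\ge0$. We write
$$F_t(u)=\max\{s\in S_t:s\le u\},\qquad u\ge0.$$
A *gap* of $S_t$ is an interval $(s,s']$ between two consecutive points of $S_t$. Some error guarantees use the following assumption.

**(I)** Each null $p_t$ is independent of $(p_1,\dots,p_{t-1})$.

DMR need independence only from the past decisions at one level. We use (I) because our procedures consult the decisions at several levels.

Fix $\gamma_t\ge0$ with $\Gamma_T=\sum_{t\le T}\gamma_t\le1$ for all $T$, and fix $\lambda\in[0,1)$ and $\omega\in(0,1)$. Put $C_t=\mathbf 1\{p_t\ge\lambda\}$ and $n(s,t)=1+\sum_{s<i<t}C_i$. The base critical values at level $\alpha$ are
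$$y_t(\alpha)=(1-\lambda)\alpha\,\gamma_{n(0,t)}$$
for AOB, and
$$y_t(\alpha)=(1-\lambda)\alpha\Big(\omega\gamma_{n(0,t)}+(1-\omega)\gamma_{n(\tau_1,t)}+\sum_{j\ge2}\gamma_{n(\tau_j,t)}\Big)$$
for ALORD. Here $\tau_1<\tau_2<\cdots$ are the rejection times before $t$ of the procedure being run at level $\alpha$. Setting $\lambda=0$ gives OB and LORD. We use two properties of these formulas.

**(B1)** The sum $\sum_{t\le T}C_ty_t(\alpha)$ is at most $(1-\lambda)\alpha$ for AOB. For ALORD it is at most $(1-\lambda)\alpha(1\vee R_T)$, where $R_T$ counts the rejections up to $T$.

**(B2)** If $\alpha<\alpha'$, and every rejection before $t$ at level $\alpha$ is also one at level $\alpha'$, then $y_t(\alpha)\le y_t(\alpha')$.

The first holds because, for fixed $s$, the indices $n(s,t)$ with $C_t=1$ are distinct. The second holds because adding rejections does not decrease the coefficient attached to any rejection time.

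### 2.2 Wealth and error rates

A procedure rejects $H_t$ when $p_t\le x_t(\alpha)$. Without loss of generality $x_t(\alpha)\in S_t$, and this value may depend on $S_1,\dots,S_t$ and $p_1,\dots,p_{t-1}$. The *unspent wealth* and the *available wealth* are
$$\Delta_T(\alpha)=\sum_{t\le T}C_t\big(y_t(\alpha)-x_t(\alpha)\big),\qquad W_t(\alpha)=y_t(\alpha)+\Delta_{t-1}(\alpha).$$

**Definition 2.1.** The procedure is a *rewarding* of the base procedure if $x_t(\alpha)\le W_t(\alpha)$ for all $t$. It is *dominating* if $x_t(\alpha)\ge F_t(y_t(\alpha))$ for all $t$.

A rewarding has $\Delta_T\ge0$. By (B2) and induction, a dominating procedure makes every discovery that the base procedure makes on its own.

The SUR procedures spread each reward over future tests with a sequence $\gamma'$. For every $\gamma'$, they are dominating rewardings once their critical values are rounded down to $S_t$. This is shown in the proofs of DMR's general FWER and mFDR theorems. When $\lambda=0$, their *greedy* version $\gamma'=(1,0,\dots)$ is $x_t=F_t(W_t)$.

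Let $V_T$ count the false rejections up to $T$. The FWER is $\sup_T\mathbf P(V_T\ge1)$, and the mFDR is $\sup_T\mathbf EV_T/\mathbf E(1\vee R_T)$. The following lemma is DMR's validity argument in our notation.

**Lemma 2.1.** *Under (I), a rewarding of OB or AOB has FWER at most $\alpha$, and a rewarding of LORD or ALORD has mFDR at most $\alpha$. For a rewarding of OB that depends only on the supports, (I) is not needed.*

### 2.3 Consistency

**Definition 2.2.** A family of procedures indexed by a set of levels $\Lambda$ is *consistent* if $x_t(\alpha)$ is nondecreasing in $\alpha\in\Lambda$ for every $t$.

For finite $\Lambda$, a consistent family has the adjusted p-values
$$\hat p_t=\min\{\alpha\in\Lambda:p_t\le x_t(\alpha)\},\qquad\min\emptyset=\infty.$$
It rejects $H_t$ at level $\alpha\in\Lambda$ if and only if $\hat p_t\le\alpha$.

## 3 Consistent rewards for FWER and mFDR control

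### 3.1 Warming up: the SUR procedures are not consistent

**Example 3.1.** Apply greedy $\rho$OB, with DMR's default $\gamma_t\propto t^{-1.6}$, to one-sided sign tests with five observations. The smallest possible p-value is $1/32=0.03125$. At level $0.05$, the available wealth at the first three times is $0.0219$, $0.0291$ and $0.0329$. At level $0.09$ the first test becomes affordable, and the three values are $0.0394$, $0.0211$ and $0.0279$. Hence $p_3=1/32$ is significant at level $0.05$ but not at level $0.09$.

Smoothing the reward does not prevent this. Suppose that $\gamma_1\gamma_1'>0$, and take $\alpha<\alpha'$ with $\alpha'\gamma_2<\alpha(\gamma_2+\gamma_1\gamma_1')$. Let $S_1=\{0,\alpha'\gamma_1,1\}$ and $p_2=\alpha(\gamma_2+\gamma_1\gamma_1')$. Then $\rho$OB rejects $H_2$ at $\alpha$ but not at $\alpha'$. The other three SUR procedures inherit these examples: while all earlier p-values equal $1$, they coincide with $\rho$OB at a proportional level.

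One might define the adjusted p-value as the smallest level at which a hypothesis is rejected. This is the Hommel–Krummenauer repair, and it is invalid here.

**Proposition 3.1.** *Let $\gamma_t>0$, $\sum_t\gamma_t=1$ and $S_t=\{0,s,1\}$, with $0<s<\alpha<1$. Suppose that all hypotheses are true and that the p-values are independent with $\mathbf P(p_t=s)=s$. Rejecting whatever greedy $\rho$OB rejects at some level in $(0,\alpha]$ has FWER equal to $1$.*

### 3.2 Nested reward for a general base procedure

Let $\Lambda$ be a set of $k$ levels in $(0,1)$, listed in any order that starts with its largest element $\bar\alpha$. Add a dummy level $0$, at which $x_t$, $y_t$, $W_t$ and $\Delta_t$ vanish.

For $\alpha\ne\bar\alpha$, let $\alpha^-<\alpha<\alpha^+$ be its nearest neighbors among $0$ and the levels listed before it. Define its *depth* by
$$d(\alpha)=1+\max\{d(\alpha^-),d(\alpha^+)\},\qquad d(0)=d(\bar\alpha)=0.$$

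**Definition 3.1.** The *nested reward* runs a given rewarding at level $\bar\alpha$. At each time $t$, it then goes through the other levels in the listed order and sets
$$x_t(\alpha)=\min\Big\{x_t(\alpha^+),\ F_t\Big(W_t(\alpha)-\big[W_t(\alpha^-)-x_t(\alpha^-)\big]\Big)\Big\}.\tag{1}$$

Each level thus spends greedily, with two modifications. It never exceeds its upper neighbor, and it holds back as much wealth as its lower neighbor leaves unspent. The second modification ensures that it can always afford to follow the lower neighbor later.

Let $g_T$ be the largest length of a gap of $S_t$ contained in $[0,x_t(\bar\alpha)]$, over all $t\le T$, or $0$ if there is no such gap. Tests that are too coarse to be used at level $\bar\alpha$ do not affect $g_T$.

**Theorem 3.1.** *Take any of the four base procedures and any rewarding at level $\bar\alpha$. For all supports and all p-values, the nested reward has the following properties.*

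*(i) It is consistent, and it is a rewarding at every level. In particular, Lemma 2.1 applies at every level.*

*(ii) For all $T$ and all $\alpha\in\Lambda$,*
$$0\le\Delta_T(\alpha)\le\Delta_T(\bar\alpha)+g_T\,d(\alpha).$$

*(iii) If it is dominating at $\bar\alpha$, then it is dominating at every level with $\alpha^-=0$.*

The order of the list trades depth against domination. Choose $K$ levels, including $\bar\alpha$, at which domination is wanted, and list them first in decreasing order. Then list the levels in each remaining block by repeatedly taking medians.

**Corollary 3.1.** *Each SUR procedure at level $\bar\alpha$ extends to a consistent family of rewardings on $\Lambda$ that is dominating at the $K$ chosen levels and satisfies*
$$\Delta_T(\alpha)\le\Delta_T(\bar\alpha)+g_T\min\{k-1,\ K-1+\lceil\log_2k\rceil\}.$$

For instance, $1024$ equally spaced levels with $K=1$ cost at most $10g_T$. In that case $\bar\alpha/2,\bar\alpha/4,\dots$ all have lower neighbor $0$. Every level $\alpha\in\Lambda$ therefore keeps the base discoveries at some level above $\alpha/2$.

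The bound is informative when the budget is spread over many tests. For LORD and ALORD the budget grows with the number of discoveries, whereas the cost stays bounded because $g_T\le1$.

For OB and AOB, one can also serve every $\alpha\in(0,\bar\alpha]$. Suppose that $g_T\le g$, use $k=\lceil\bar\alpha/g\rceil$ equally spaced levels, and round $\alpha$ down to this grid. The cost is then at most $g(1+\lceil\log_2k\rceil)$.

### 3.3 Lower bounds

Both extremes of Corollary 3.1, $K=1$ and $K=k$, are optimal.

**Theorem 3.2.** *Let the base procedure be OB, and let $k\ge2$.*

*(i) Let $g=\bar\alpha/k$ and $\Lambda=\{g,2g,\dots,kg\}$. For $t\le k$, let $\gamma_t=1/k$ and $S_t=\{0,g,1\}$. Every consistent family with critical values below $1$ satisfies*
$$\max_{T\le k,\ \alpha\in\Lambda}|\Delta_T(\alpha)|\ge g(c\log k-1),$$
*where $c>0$ is an absolute constant.*

*(ii) Let $0<\alpha_1<\dots<\alpha_k<1$. For $t<k$, let $\gamma_t>0$ and $S_t=\{0,1\}\cup\{\gamma_t\alpha_j:j>t\}$. Every consistent family of dominating rewardings satisfies*
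$$x_1(\alpha_1)=\dots=x_{k-1}(\alpha_1)=0.$$

In both examples, $\rho$OB leaves nothing unspent at the top level. In (ii), take $\gamma_t=1/(k-1)$ and $T=k-1$. Then $g_T=\alpha_k/(k-1)$ and
$$\Delta_T(\alpha_1)=g_T(k-1)\,\alpha_1/\alpha_k.$$
Since $\alpha_1/\alpha_k$ can be arbitrarily close to $1$, the factor $k-1$ cannot be reduced. Taking all p-values equal to $1$ transfers both lower bounds on $\Delta_T$ to the other base procedures.

An interval contains arbitrarily many levels, so (ii) gives an impossibility result.

**Corollary 3.2.** *Let $0<\alpha<\bar\alpha<1$ and $\gamma_1,\dots,\gamma_T>0$. There are supports $S_1,\dots,S_T$ with the following two properties.*

*(i) No consistent family of dominating rewardings of OB on $[\alpha,\bar\alpha]$ can reject any of $H_1,\dots,H_T$ at level $\alpha$, whatever the data.*

*(ii) Greedy $\rho$OB has $\Delta_T(\alpha)\le\bar\alpha\max_{t\le T}\gamma_t$.*

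**Remark 3.1.** A rule that depends only on the supports cannot escape Corollary 3.2 by borrowing from the future. Suppose that $\sum_t\gamma_t=1$, that the rule is dominating on every stream, and that $\Delta_T(\alpha)<0$ on some stream. Continue that stream with supports containing $\alpha\gamma_t$. Then $\sum_tx_t(\alpha)>\alpha$, and the null p-values can be coupled so that the FWER equals $\min\{1,\sum_tx_t(\alpha)\}>\alpha$.

## 4 A deterministic replacement for randomized p-values

Corollary 3.2 concerns exact domination. With Corollary 3.1, one can dominate OB at level $\alpha-\sigma$ by choosing $K\approx\bar\alpha/\sigma$ levels, at a cost of about $g\bar\alpha/\sigma$. The larger of these two losses is at least of order $\sqrt{g\bar\alpha}$. We now reduce both to $g$, up to logarithmic factors.

When $p_t$ is the right endpoint of a gap $(s,s']$, the randomized p-value is uniform on that gap. We instead choose a point $\pi_t(s')\in(s,s']$ in each gap before seeing $p_t$, and put
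$$\tilde p_t=\pi_t(p_t),\qquad G_t(u)=\sum_{\text{gaps }(s,s']}(s'-s)\,\mathbf 1\{\pi_t(s')\le u\}.$$
Then $\tilde p_t\le p_t$, and $\tilde p_t\le u$ is equivalent to $p_t\le G_t(u)$. Under the null, therefore, $\mathbf P(\tilde p_t\le u)\le G_t(u)$. A single $\tilde p_t$ is not in general a valid p-value, but the errors can be made to cancel along the stream.

**Theorem 4.1.** *Let $w_t\in(0,1]$ be weights with $\sum_tw_t\le M$. Suppose that every gap $(s,s']$ of $S_t$ with $s<w_t$ has length at most $g$. Put*
$$L=1\vee\lceil\log_2(M/g)\rceil,\qquad\eta=22\,g\,(L+1)^2.$$
*There is a deterministic rule that computes $\pi_t$ from $g$, $M$ and $(w_i,S_i)_{i\le t}$ and guarantees*
$$\Big|\sum_{t\le T}\big(G_t(vw_t)-vw_t\big)\Big|\le\eta\qquad\text{for all }T\text{ and all }v\in[0,1].$$

Taking $w_t=\bar\alpha\gamma_t$, $M=\bar\alpha$ and $v=(\alpha-\eta)_+/\bar\alpha$ gives the following procedure. Its error control follows from the union bound.

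**Corollary 4.1.** *Let $\gamma_t>0$, and suppose that the gaps of $S_t$ starting below $\bar\alpha\gamma_t$ have length at most $g$. Define*
$$\hat p_t=\eta+\tilde p_t/\gamma_t.$$
*For every $\alpha\in(0,\bar\alpha]$, rejecting when $\hat p_t\le\alpha$ controls the FWER at level $\alpha$ under arbitrary dependence. This procedure makes every discovery of OB at level $\alpha-\eta$, and it satisfies $|\Delta_T(\alpha)|\le2\eta$ for all $T$.*

By Theorem 3.2(i), the bound on $\Delta_T$ is optimal up to one logarithmic factor. Taking instead $w_t=g=1$ requires no assumption on the supports.

**Corollary 4.2.** *For any $n\ge2$ discrete tests, the rule guarantees*
$$\sup_{u\in[0,1]}\Big|\sum_{t\le T}G_t(u)-Tu\Big|\le\eta=22\big(\lceil\log_2n\rceil+1\big)^2\qquad\text{for all }T\le n.$$

For comparison, take $S_t=\{0,\frac12,1\}$ and $u=\frac14$. The same error is $T/4$ for mid-p-values. For randomized p-values, conditionally on the coins, it is of order $\sqrt T$.

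Corollary 4.2 also shows that, for every $T\le n$, the values $\min(1,\tilde p_t+\eta/T)$, $t\le T$, are compound p-values in the sense of Armstrong (2022) and Barber and Samworth (2025).

## 5 Discussion

### 5.1 Conclusion

Consistency, domination at every level and recovery of the reward cannot all be guaranteed on an interval of levels. They are compatible on a finite set of levels, at the costs given in Table 1. The nested reward is the construction intended for use: it has explicit small constants and needs one evaluation of (1) per level and per test. The constant in Theorem 4.1 is large, so that result is mainly of asymptotic interest.

### 5.2 Another viewpoint

Example 3.1 is a form of the Alabama paradox, in which enlarging a parliament costs a state a seat (Balinski and Young, 1982). A consistent family assigns to each gap the level at which it starts being used. Spending well at all levels and all times means that these switching levels, weighted by the gap lengths, form a low-discrepancy sequence. This explains the appearance of Schmidt's logarithm.

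### 5.3 Future directions

We do not know whether the squared logarithm in Theorem 4.1 can be replaced by a single one, or whether Corollary 4.1 has an analogue for LORD. Our optimality statements concern unspent wealth and domination. They do not settle power under a given alternative, and we report no simulations. It would also be useful to smooth the reward at the lower levels while keeping the bound of Theorem 3.1.

## Appendix A: Proofs

### A.1 Proofs for the nested reward

**Proof of Lemma 2.1.** For a true null, (I) gives
$$\mathbf P(p_t\le x_t)\le\mathbf Ex_t\le(1-\lambda)^{-1}\mathbf E(C_tx_t).$$
Summing and using $\Delta_T\ge0$ gives $\mathbf EV_T\le(1-\lambda)^{-1}\mathbf E\sum_{t\le T}C_ty_t$. Now apply (B1), together with Markov's inequality for the FWER. If $\lambda=0$ and $x_t$ is not random, the display holds without (I). ∎

**Proof of Theorem 3.1.** Write $z_t(\alpha)=x_t(\alpha^-)+W_t(\alpha)-W_t(\alpha^-)$ for the argument of $F_t$ in (1).

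*(i)* We show by induction on $t$ that $x_t$ is nondecreasing and that
$$\Delta_t(\alpha)\ge\Delta_t(\alpha^-)\qquad\text{for all }\alpha\in\Lambda\setminus\{\bar\alpha\}.\tag{2}$$
Suppose that both statements hold before time $t$. The past rejection sets are then nested, so $y_t$ is nondecreasing by (B2). Hence $W_t(\alpha)\ge W_t(\alpha^-)$, that is, $z_t(\alpha)\ge x_t(\alpha^-)$. Since $x_t(\alpha^-)\in S_t$, it follows that $F_t(z_t(\alpha))\ge x_t(\alpha^-)$.

Going through the list, we obtain $x_t(\alpha^-)\le x_t(\alpha)\le x_t(\alpha^+)$ for each $\alpha$. Thus $x_t$ is nondecreasing.

The inequality $x_t(\alpha)\le z_t(\alpha)$ reads
$$W_t(\alpha)-x_t(\alpha)\ge W_t(\alpha^-)-x_t(\alpha^-).$$
If $C_t=1$, this is (2). If $C_t=0$, neither side of (2) changes. Following lower neighbors down to $0$ also gives $W_t(\alpha)\ge x_t(\alpha)$, so each level is a rewarding.

*(ii)* The lower bound follows from (i). Fix $T$ and define
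$$D(a,b)=\max_{0\le t\le T}\big(\Delta_t(a)-\Delta_t(b)\big).$$
This quantity is nonnegative and satisfies the triangle inequality. By (2), $D(\alpha^-,\alpha)=0$. We claim that
$$D(\alpha,\alpha^+)\le D(\alpha^-,\alpha^+)+g_T.\tag{3}$$

The difference $\Delta_t(\alpha)-\Delta_t(\alpha^+)$ starts at zero. As $y_t$ is nondecreasing, it can increase only at a time when $C_t=1$ and $x_t(\alpha)<x_t(\alpha^+)$. At such a time $x_t(\alpha)=F_t(z_t(\alpha))$, and the next point of $S_t$ is at most $x_t(\alpha^+)\le x_t(\bar\alpha)$. Therefore
$$\Delta_t(\alpha)-\Delta_t(\alpha^-)=z_t(\alpha)-F_t(z_t(\alpha))\le g_T.$$
Adding $\Delta_t(\alpha^-)-\Delta_t(\alpha^+)$ to both sides proves (3).

Now insert the levels one at a time. We show that any two currently adjacent levels $a<b$ satisfy
$$D(a,b)+D(b,\bar\alpha)\le g_T\max\{d(a),d(b)\}.\tag{4}$$
For the initial pair $(0,\bar\alpha)$, both sides vanish. When $\alpha$ is inserted, (3) and the induction hypothesis give
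$$D(\alpha,\alpha^+)+D(\alpha^+,\bar\alpha)\le g_T\,d(\alpha).$$
This is (4) for $(\alpha,\alpha^+)$. By the triangle inequality, $D(\alpha,\bar\alpha)\le g_Td(\alpha)$. Since $D(\alpha^-,\alpha)=0$, this is (4) for $(\alpha^-,\alpha)$, and it also proves (ii).

*(iii)* If $\alpha^-=0$, then $\alpha^+$ is the smallest level listed before $\alpha$. It is therefore either $\bar\alpha$ or another level with lower neighbor $0$. By induction along the list,
$$x_t(\alpha^+)\ge F_t(y_t(\alpha^+))\ge F_t(y_t(\alpha)).$$
Also, $z_t(\alpha)=W_t(\alpha)\ge y_t(\alpha)$. Both terms of the minimum in (1) are thus at least $F_t(y_t(\alpha))$. ∎

**Proof of Corollary 3.1.** The chosen levels other than $\bar\alpha$ have lower neighbor $0$ and depth at most $K-1$. Taking medians in a block of at most $k-1$ levels adds at most $\lceil\log_2k\rceil$ to the depth. No depth exceeds $k-1$. ∎

### A.2 Proofs of the negative results

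**Proof of Proposition 3.1.** For all large $t$, the level $s/\Gamma_t$ is at most $\alpha$. At this level, the available wealth is below $s$ before time $t$ and equals $s$ at time $t$. Hence $H_t$ is rejected whenever $p_t=s$. Almost surely this happens for infinitely many $t$. ∎

**Proof of Theorem 3.2.** *(i)* Schmidt's (1972) theorem states that there is an absolute constant $c>0$ such that, for all $u_1,\dots,u_k\in[0,1]$,
$$\max_{T\le k}\ \sup_{v\in[0,1]}\big|\#\{t\le T:u_t\le v\}-Tv\big|\ge c\log k.$$
Fix the data. Let $u_t$ be the smallest $j/k$ with $x_t(jg)=g$, or $1$ if there is none. By consistency, for $0\le j<k$,
$$\Delta_T(jg)/g=Tj/k-\#\{t\le T:u_t\le j/k\}.$$
The expression in Schmidt's theorem vanishes at $v=1$. For $v<1$, rounding $v$ down to a multiple of $1/k$ leaves the count unchanged and changes $Tv$ by at most $1$. The claim follows.

*(ii)* Fix $t<k$. For each $i<t$, the point $\gamma_i\alpha_t$ belongs to $S_i$, so domination gives $x_i(\alpha_t)\ge\gamma_i\alpha_t$. Hence $W_t(\alpha_t)\le\gamma_t\alpha_t$. This is smaller than every positive point of $S_t$, so $x_t(\alpha_t)=0$. Consistency gives $x_t(\alpha_1)=0$. ∎

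**Proof of Corollary 3.2.** For (i), apply Theorem 3.2(ii) to levels $\alpha=\alpha_1<\dots<\alpha_{T+1}=\bar\alpha$. For (ii), note that $\bar\alpha\gamma_t\in S_t$. If $W_t(\alpha)\ge\bar\alpha\gamma_t$, the greedy rule spends at least this amount, and $\Delta_t(\alpha)$ decreases. Otherwise $\Delta_t(\alpha)\le W_t(\alpha)<\bar\alpha\gamma_t$. ∎

### A.3 Proof of Theorem 4.1

Let $k=2^L$, so that $M/k\le g$. Rescale the gaps of $S_t$ by the factor $k/w_t$. For a gap $(s,s']$, put
$$m=s'-s,\qquad a=\lceil ks/w_t\rceil,\qquad b=\lfloor ks'/w_t\rfloor.$$
If $s\ge w_t$ or $b\le a$, set $\pi_t(s')=s'$. Otherwise, submit the interval $(a,b]$ with mass $m$ to the rule of Lemma A.1 below. If it returns $u$, set $\pi_t(s')=uw_t/k$, which lies in $(s,s']$.

A submitted interval has $m\le g$ and
$$\frac m{b-a}\le\frac{w_t}k\cdot\frac{b-a+2}{b-a}\le\frac{3w_t}k.$$
The intervals submitted for one test are disjoint, so condition (5) of the lemma holds.

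First let $v=j/k$ for an integer $0\le j\le k$. Write $\tilde r$ for the distribution function of the uniform law on a rescaled gap. Then
$$G_t(vw_t)-vw_t=\sum_{\text{gaps}}m\big(\mathbf 1\{k\pi_t(s')/w_t\le j\}-\tilde r(j)\big).$$
A gap contributes, here or in the lemma, only if its rescaled interior contains $j$. Each test has at most one such gap, and that gap has $s<w_t$.

If this gap was not submitted, its rescaled length is below $2$, so it contributes at most $2w_t/k$ in absolute value. If it was submitted, replace $\tilde r$ by the uniform distribution function on $(a,b]$. The difference between the two is largest at $a$ or $b$, so the contribution changes by at most $w_t/k$.

The sum over $t\le T$ therefore differs from the sum in the lemma by at most $2M/k\le2g$. Passing to arbitrary $v$ adds at most $M/k\le g$, because each $G_t$ is nondecreasing. The total is at most
$$21g(L+1)^2+gL/2+3g\le22g(L+1)^2.\qquad∎$$

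### A.4 Auxiliary lemma

**Lemma A.1.** *Let $k=2^L$ with $L\ge1$. Intervals $I_i=(a_i,b_i]$ with integer endpoints $0\le a_i<b_i$ arrive one at a time, with masses $m_i\in(0,g]$. Suppose that*
$$\sum_i\frac{m_i}{|I_i|}\,\mathbf 1\{x\in I_i\}\le3g\qquad\text{for all }x.\tag{5}$$
*Let $r_i$ be the distribution function of the uniform law on $I_i$. One can choose integers $u_i\in I_i$, online and deterministically, so that the errors $e_i(x)=m_i(\mathbf 1\{u_i\le x\}-r_i(x))$ satisfy*
$$\Big|\sum_{i\le n}e_i(v)\Big|\le21g(L+1)^2+gL/2$$
*for all $n$ and all integers $0\le v\le k$.*

**Proof.** We cut each interval into dyadic pieces that shrink toward its endpoints. A potential function chooses the piece, and a balancing rule chooses the point inside it.

*Step 1: the pieces.* A dyadic interval is a set $(j2^l,(j+1)2^l]$ with integers $j,l\ge0$. Given $I=(a,b]$, call a dyadic $P\subset I$ admissible if $|P|=1$, or if its distance to both $a$ and $b$ is at least $|P|$. The maximal admissible intervals partition $I$. Call them its *pieces*, and call a common endpoint of two pieces a *cut*.

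Put $\delta(x)=\min(x-a,b-x)$. If $x$ is an endpoint of a piece $P$, then
$$\delta(x)<4|P|,\qquad\text{and}\qquad\delta(x)\ge|P|\ \text{ if $x$ is a cut}.\tag{6}$$
Indeed, the dyadic parent of $P$ has length $2|P|$ and is not admissible, so it lies at distance less than $2|P|$ from $a$ or $b$. This gives the first inequality. The second follows from admissibility, or from integrality when $|P|=1$.

By (6), the lengths of adjacent pieces have ratio $\frac12$, $1$ or $2$. By admissibility, a piece whose left endpoint is below $k$ has length at most $k$, and so lies in $(0,2k]$.

*Step 2: the rule.* Consider adjacent dyadic intervals $P,P'$, in that order, where the left endpoint of $P$ is below $k$. Let $x$ be their common endpoint. Their *account* $A(P,P')$ is the sum of $e_i(x)$ over the past intervals $I_i$ that have both $P$ and $P'$ as pieces. Put
$$\theta=\frac1{10g},\qquad\Phi=\sum_{(P,P')}\big(\cosh(\theta A(P,P'))-1\big).$$
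The updated accounts depend on $u_i$ only through the piece that contains it. Choose a piece that minimizes the updated value of $\Phi$.

Each dyadic interval $J$ of length at least $2$ also has a balance $B(J)$, initially zero. Start with $J$ equal to the chosen piece. If $B(J)\le0$, add $m_i$ to $B(J)$ and move to the left half of $J$. Otherwise subtract $m_i$ and move to the right half. Continue until $J$ has length $1$, and let $u_i$ be its right endpoint. This keeps $|B(J)|\le g$ for every $J$.

*Step 3: the accounts stay small.* Consider one arrival and drop its index. At an endpoint $x$ of a piece, put
$$q(x)=\delta(x)/|I|=\min\{r(x),1-r(x)\}.$$
If $x$ is a cut that carries an account, with current value $A$, set
$$\nu(x)=r(x)-\tfrac18\,q(x)\operatorname{sgn}A.$$
At all other endpoints, set $\nu(x)=r(x)$. For a piece $P=(x,x']$, (6) gives
$$\nu(x')-\nu(x)\ge\frac{|P|-\big(\delta(x)+\delta(x')\big)/8}{|I|}\ge0.$$
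These increments sum to one, so they define a random choice of piece. We bound the expected increase of $\Phi$ under this choice.

Fix a cut $x$ that carries an account, and write $r,q,\nu$ for the values at $x$. The variable $\zeta=\mathbf 1\{u\le x\}-r$ satisfies $|\zeta|\le1$ and
$$\mathbf E\zeta=-\tfrac q8\operatorname{sgn}A,\qquad\mathbf E\zeta^2=r(1-r)+(\nu-r)(1-2r)\le\tfrac{9q}8.$$
Let $z=\theta m$. Then $z\le0.1$, so $9ze^z\le1$. Taylor's formula gives
$$\begin{aligned}
\mathbf E\cosh(\theta A+z\zeta)-\cosh(\theta A)&\le-\frac{zq}8|\sinh(\theta A)|+\frac{9z^2e^zq}{16}\cosh(\theta A)\\
&\le\frac{zq}{16}\big(\cosh(\theta A)-2|\sinh(\theta A)|\big)\le\frac{zq}{16}.
\end{aligned}$$

The minimizing piece does at least as well as the random one. By (6), $q(x)\le4|P|/|I|$, where $P$ is the piece to the left of $x$. These pieces are disjoint and lie in $I\cap(0,2k]$. Summing over cuts and arrivals, and then using (5), we find that at all times
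$$\Phi\le\frac\theta4\sum_i\frac{m_i}{|I_i|}\,\big|I_i\cap(0,2k]\big|\le\frac\theta4\cdot6gk=0.15k.$$
Every account therefore satisfies $e^{\theta|A|}\le2+0.3k\le2k$, and hence
$$|A|\le7g(L+1).\tag{7}$$

*Step 4: from accounts to errors.* The case $v=0$ is trivial, so fix an integer $1\le v\le k$. If $v\notin I_i$, then $e_i(v)=0$.

For a dyadic interval $J=(x,x']$ containing $v$, put
$$\kappa_J=\frac{v-x}{|J|},\qquad f_J(u)=\mathbf 1\{u\in J\}\big(\mathbf 1\{u\le v\}-\kappa_J\big).$$
If $v$ lies in the piece $P=(x,x']$ of $I_i$, then linearity of $r_i$ on $P$ gives
$$e_i(v)=(1-\kappa_P)\,e_i(x)+\kappa_P\,e_i(x')+m_if_P(u_i).\tag{8}$$

Fix $P$ and sum over the intervals that have $P$ as a piece. The sum of the $e_i(x)$ consists of at most three accounts, one for each possible length of the adjacent piece. Intervals that start at $x$ contribute zero. The same argument applies at $x'$. There are at most $L+1$ possible pieces $P$ containing $v$. By (7), the first two terms of (8) thus contribute at most $21g(L+1)^2$ in absolute value.

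For the last term, let $h_J$ equal $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. If $J'$ is the half of $J$ that contains $v$, then
$$f_J-f_{J'}=\min(\kappa_J,1-\kappa_J)\,h_J.$$
Moreover, $f_J$ vanishes on the integers when $|J|=1$. By construction, $B(J)$ is the sum of $m_ih_J(u_i)$ over the arrivals whose chosen piece contains $J$. The last terms of (8) therefore sum to
$$\sum_{J\ni v,\ 2\le|J|\le k}\min(\kappa_J,1-\kappa_J)\,B(J).$$
This sum has $L$ terms, each at most $g/2$ in absolute value. ∎
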